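# Multivariate Spatio-temporal Analysis at Optimal Rank via Scaled Greedy Tensor Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Cokriging and forecasting of multivariate spatio-temporal data reduce to least squares over low rank tensors. Bahadori, Yu and Liu solve this problem greedily. They bound the excess loss of $k$ components by $O(1/k)$ times the squared nuclear norm of one fixed unfolding. We give a greedy algorithm with a stronger guarantee. For tensors of order $N$ and a design with condition number $\kappa$, it matches the loss of every $r$-component model, whichever modes that model uses, as soon as $k>\max\{\kappa,N+\frac13\}\,r$. This budget depends on neither the dimensions nor the accuracy. For smaller budgets the $1/k$ bound persists, with the smaller mixture norm. Under the Small-Set Expansion Hypothesis, no efficient algorithm achieves a factor below $\kappa$. For spatio-temporal tensors our factor is therefore exactly optimal whenever $\kappa\ge 10/3$.

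## 1 Introduction

Climate records and location-based social data measure several variables at many sites over time. Models of such data are naturally tensors, and low rank expresses what the sites, times and variables share. A basic question is how many components an efficient method needs in order to fit as well as the best small model.

Bahadori, Yu and Liu [1] cast cokriging and forecasting as one tensor regression problem. Following the matrix method of [2], their forward greedy algorithm repeatedly adds a tensor that has rank one in some unfolding. Their main theorem bounds the excess loss after $k$ steps by $O(1/k)$. The algorithm searches all modes, but the bound uses only the first. The bound also stays positive for every $k$, however small the rank of the optimum.

Other work addresses parts of this gap. Frank–Wolfe methods [4] attain the rate $O(1/k)$ for the mixture norm of [3], which uses all modes. For matrices, a competitor of rank $r$ can be matched to accuracy $\varepsilon$ with rank $O(\kappa r\log(1/\varepsilon))$ or $O(\kappa^2r)$ [5], or with rank $O((\kappa+\log(1/\varepsilon))r)$ [6]. The last two bounds rely on singular value truncation, which has no counterpart for components in different modes. For the related problem of overlapping group sparsity, the budget in [7] also grows with $\log(1/\varepsilon)$. The least number of components in a given tensor, its slice rank [8], can be estimated through the $G$-stable rank [9, 10], but those results do not fit a model to data.

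In this paper we show that any factor above $\max\{\kappa,N+\frac13\}$ suffices, at every accuracy. Thus the costs of ill conditioning and of having several modes neither multiply nor add: only the larger one is paid. This follows from an oracle inequality that also contains the bound of [1]. We then prove that the factor $\kappa$ is necessary for the loss of [1] itself. The closest published lower bound excludes factors $\kappa^{1-c}$ for sparse vectors [15].

Our algorithm learns one scaling matrix per mode and selects components only at the end. It borrows ridge regression with a learned kernel [12], adaptive regularization [6], the log-determinant rank surrogate [13], tensor scaling and its geodesic convexity [10, 11], Frank–Wolfe steps, and pipage rounding [14]. The main new ingredient is the comparison inequality in Lemma 2.

## 2 Tensor formulation

### 2.1 Cokriging and forecasting

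Both tasks in [1] lead to the loss

$$\mathcal L(\mathcal W)=\sum_{m=1}^M\|\mathcal W_{:,:,m}\mathcal Y_{:,:,m}-\mathcal V_{:,:,m}\|^2,\tag{1}$$

where $\|\cdot\|$ is the Frobenius norm. In cokriging all $M$ variables share one design matrix, whereas in forecasting each has its own.

Let $\mathcal W^*$ minimize (1) subject to $\sum_n\operatorname{rank}(\mathcal W_{(n)})\le\rho$, where $\mathcal W_{(n)}$ is the mode-$n$ unfolding. Put $\beta=\max_m\|\mathcal Y_{:,:,m}\|_2^2$. Theorem 2 of [1] states that the $k$th greedy iterate satisfies

$$\mathcal L(\mathcal W_k)-\mathcal L(\mathcal W^*)\le\frac{\beta\|\mathcal W^*_{(1)}\|_*^2}{k+1}.\tag{2}$$

### 2.2 General framework

We allow any order $N\ge2$ and any nonnegative differentiable loss with

$$\frac\beta\kappa\|\mathcal X\|^2\le\mathcal L(\mathcal W+\mathcal X)-\mathcal L(\mathcal W)-\langle\nabla\mathcal L(\mathcal W),\mathcal X\rangle\le\beta\|\mathcal X\|^2\quad\text{for all }\mathcal W,\mathcal X.\tag{3}$$

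For (1), $\beta/\kappa$ is the least eigenvalue of the matrices $\mathcal Y_{:,:,m}\mathcal Y_{:,:,m}^\top$. The proof of (2) in [1] also invokes strong convexity.

A *component* is a tensor with an unfolding of rank one. The *slice rank* of a tensor is the least number of components that sum to it. The iterate in (2) has slice rank at most $k$, and so will our output. Neither need satisfy the constraint that defines $\mathcal W^*$. The *mixture norm* [3] is

$$\|\mathcal D\|_{\rm mix}=\min\Big\{\sum_n\|\mathcal D^n_{(n)}\|_*:\ \sum_n\mathcal D^n=\mathcal D\Big\}.$$

It satisfies $\|\mathcal D\|\le\|\mathcal D\|_{\rm mix}\le\min_n\|\mathcal D_{(n)}\|_*$ and $\langle\mathcal X,\mathcal D\rangle\le\max_n\|\mathcal X_{(n)}\|_2\,\|\mathcal D\|_{\rm mix}$.

If all components must lie in mode 1, classical reduced-rank regression minimizes (1) exactly. The difficulty is to compete with components in the other modes too.

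## 3 Scaled greedy low rank tensor learning

We proceed in three steps: (i) we define a ridge problem whose solution can be rounded to few components, (ii) we learn its kernel greedily, and (iii) we give a faster variant.

In the algorithms and their analysis, we divide $\mathcal L$ by $\beta$, so that $\beta=1$. We assume $\nabla\mathcal L(0)\ne0$, since otherwise zero is optimal. A matrix with subscript $n$ acts on tensors along mode $n$, so matrices in different modes commute.

**Scaled Ridge Regression** Put $\Lambda=\max\{\kappa,N+\frac13\}$ and $\nu=2/\Lambda\le1$. A *state* is a list of symmetric matrices $S_1,\dots,S_N\succeq I$. Define

$$S=\prod_nS_n,\qquad K=\frac{S-I}{\nu},\qquad H_n=\frac{\ln S_n}{\nu},\qquad C_n=I-S_n^{-\Lambda}.$$

The state has *size* $\Psi=\sum_n\operatorname{tr}H_n$ and *fractional rank* $R=\sum_n\operatorname{tr}C_n$. Its ridge problem is

$$F=\min_{\mathcal X}\ \mathcal L(K^{1/2}\mathcal X)+\|\mathcal X\|^2.\tag{4}$$

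Let $\mathcal W=K^{1/2}\mathcal X$ at the minimizer, and let $\mathcal Z=-\frac12\nabla\mathcal L(\mathcal W)$. Optimality gives $\mathcal W=K\mathcal Z$ and $F=\mathcal L(\mathcal W)+\langle\mathcal Z,K\mathcal Z\rangle$. The greedy choice uses the scaled gradient $\mathcal G$, and we write

$$\mathcal G=S^{1/2}\mathcal Z,\qquad\theta=\max_n\|\mathcal G_{(n)}\|_2^2>0,\qquad[A]=\langle\mathcal G,A\mathcal G\rangle.$$

**Lemma 1.** *From any state one can compute a sum $\widehat{\mathcal W}$ of at most $\lceil R\rceil$ components with $\mathcal L(\widehat{\mathcal W})\le\mathcal L(\mathcal W)$.*

The next lemma compares a state with an arbitrary competitor. Let $C_n^+=C_n+C_n^2/(8\Lambda)$, $R^+=\sum_n\operatorname{tr}C_n^+$ and $q=\sum_n[C_n^+]$.

**Lemma 2.** *Let $\mathcal U$ have slice rank at most $r$, let $\mathcal D$ be any tensor, and let $h>\Lambda r$. Put $\mathcal L_*=\mathcal L(\mathcal U+\mathcal D)+\|\mathcal D\|_{\rm mix}^2/(h-\Lambda r)$. Every state satisfies*

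$$\max\{F,\ \mathcal L(\mathcal W)+q\}\le\mathcal L_*+\theta\,(h+R^+-R).$$

The proofs are in Appendices A and B.

**Greedy Learning of the Scaling** Given symmetric matrices $B_n$, a *move* replaces each $S_n$ by $S_n'=S_n^{1/2}e^{\nu B_n}S_n^{1/2}$. Write $B=\sum_nB_n$ and $\omega=\sum_n\|B_n\|_*$. The *gap* of a state is $g=\Psi-\sum_n[H_n]/\theta\ge0$.

**Lemma 3.** *(a) If $\nu B_n\succeq S_n^{-1}-I$ for all $n$ and $\omega\le\frac12$, the move produces a state with*

$$F'\le F-[B]+2\omega^2\theta,\qquad\Psi'=\Psi+\sum_n\operatorname{tr}B_n,\qquad R'\le R+2\omega.$$

*(b) Any two states satisfy $F'\ge F+\theta(\Psi-g-\Psi')$.*

The proof is in Appendix C. Let $n^*$ be a mode attaining $\theta$, and let $u$ be a leading unit left singular vector of $\mathcal G_{(n^*)}$. Set $\Theta_{n^*}=uu^\top$, and $\Theta_n=0$ in the other modes. Then $\sum_n[\Theta_n]=\theta$.

---

**Algorithm 1** Scaled Greedy Tensor Learning

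1. **Input:** loss $\mathcal L$, integer budget $k\ge1$, tolerances $\delta,\varepsilon\in(0,1)$
2. Initialize $S_n\leftarrow I$, $\ \sigma\leftarrow0$, $\ \xi\leftarrow\delta^2/256$
3. **while** $R<(1-\delta/4)k$ and $\sigma<4k\ln(1/\varepsilon)$ **do**
4. &emsp;Solve (4) and compute $g$ and $\Theta_1,\dots,\Theta_N$
5. &emsp;$\psi\leftarrow\Psi+\xi$ if $g\le\xi$, and $\psi\leftarrow\Psi$ otherwise
6. &emsp;$\gamma\leftarrow\xi/(16(\Psi+1)^2)$, $\ \sigma\leftarrow\sigma+\gamma\xi$
7. &emsp;Make the move $B_n=\gamma(\psi\Theta_n-H_n)$
8. **end while**
9. **Output:** the tensor $\widehat{\mathcal W}$ of Lemma 1 for the final state

---

An iteration needs one ridge regression, one leading singular vector per mode, and functions of the mode matrices. As in [1], we treat these operations as exact.

**Theorem 4.** *Assume (3), and let $\Lambda=\max\{\kappa,N+\frac13\}$. Algorithm 1 stops after $O(\delta^{-4}k^3\ln^3(2/\varepsilon))$ iterations and returns a sum $\widehat{\mathcal W}$ of at most $k$ components. For every $r$ with $\Lambda r<(1-\delta)k$, every $\mathcal U$ of slice rank at most $r$, and every $\mathcal D$,*

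$$\mathcal L(\widehat{\mathcal W})\le\mathcal L(\mathcal U+\mathcal D)+\frac{\beta\,\|\mathcal D\|_{\rm mix}^2}{(1-\delta)k-\Lambda r}+\varepsilon\mathcal L(0).\tag{5}$$

The proof is in Appendix D. Its idea is that every iterate nearly minimizes $F$ among states of its size, which forces $q\approx\theta R^+$. Lemma 2 then gives $\mathcal L(\mathcal W)\le\mathcal L_*$ once $R$ is close to $k$. If $R$ never gets there, $F$ itself falls to the required level.

Taking $\mathcal D=0$ gives the budget announced in the abstract. The theorem also yields a direct strengthening of (2).

**Corollary 5.** *For the loss (1) and the minimizer $\mathcal W^*$ of Section 2.1,*

$$\mathcal L(\widehat{\mathcal W})-\mathcal L(\mathcal W^*)\le\frac{\beta\|\mathcal W^*\|_{\rm mix}^2}{(1-\delta)k+1}+\varepsilon\mathcal L(0).\tag{6}$$

*The first term on the right can be deleted once $(1-\delta)k$ exceeds $\Lambda$ times the slice rank of $\mathcal W^*$, which is at most $\rho/3$.*

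As $\delta,\varepsilon\to0$, (6) becomes (2) with a smaller norm. The gain can equal the dimension: for $\sum_{i\le d}e_i\otimes e_1\otimes e_i$, the squared norms in (2) and (6) are $d^2$ and $d$.

**A Variant with Linear Convergence** Raising the dependence on $N$ makes the iteration count linear in $k\ln(1/\varepsilon)$. Redefine

$$\Lambda=\max\{\kappa,2N+2\},\qquad C_n=I-S_n^{-\Lambda/2},\qquad C_n^+=C_n+\frac{C_n^2}{2\Lambda},$$

and define $\nu,K,R,R^+,q$ from these as before. Let $\eta=\delta/32$. Starting from $S_n=I$, repeat the move

$$B_n=\frac{\eta}{k+R}(\varphi\,\Theta_n-C_n^+),\qquad\varphi=(1-\delta)k+R^+-R+\frac\delta4(k+R).\tag{7}$$

Stop at the $(t+1)$th state with $R\le k$, where $t=\lceil2k\eta^{-1}\ln(1/\varepsilon)\rceil$, and round it as in Lemma 1.

**Theorem 6.** *This variant stops after $O(\delta^{-2}k\ln(2/\varepsilon))$ iterations. It returns at most $k$ components and satisfies (5) with $\Lambda=\max\{\kappa,2N+2\}$. When run with $\Lambda=2N+2$, it satisfies (6) for every design, including singular ones.*

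The proof is in Appendix E.

## 4 Worst-case instances

We evaluate the guarantee on two constructed families, both of order three with the loss (1). The first shows that the algorithm of [1] cannot satisfy Theorem 4.

**Proposition 7.** *For all $r\ge2$ and $k\ge1$ there are an instance with $\kappa=1$ and a tensor $\mathcal U$ of slice rank at most $r$ with the following property. The $k$th iterate of the algorithm of [1], with or without its projection step, has slice rank $k$ and satisfies*

$$\mathcal L(\mathcal W_k)-\mathcal L(\mathcal U)\ge\tfrac12(1-1/r)^k\mathcal L(0).$$

Thus that algorithm can need $\Omega(r\log(1/\varepsilon))$ components where Algorithm 1 needs at most $4r$. The proof is in Appendix F.

The second family applies to all efficient algorithms. The *expansion* of a vertex set in a regular graph is the probability that one random step from a uniform vertex of the set leaves it. The Small-Set Expansion Hypothesis [17] asserts that for every $\chi>0$ there is $\alpha>0$ for which the following cases are NP-hard to distinguish:

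- **Yes:** some set containing an $\alpha$ fraction of the vertices has expansion at most $\chi$.
- **No:** every such set has expansion at least $1-\chi$.

**Theorem 8.** *Assume this hypothesis and $\mathrm P\ne\mathrm{NP}$. For all constants $1\le c<\kappa$ there is $\varepsilon>0$ such that no polynomial-time algorithm solves the following task. Given $r$ and a loss (1) with condition number at most $\kappa$, return $\widehat{\mathcal W}$ of slice rank at most $cr$ such that $\mathcal L(\widehat{\mathcal W})\le\mathcal L(\mathcal U)+\varepsilon\mathcal L(0)$ for all $\mathcal U$ of slice rank at most $r$.*

The proof is in Appendix G. For the loss (1) with $\kappa\ge10/3$, every factor above $\kappa$ is therefore achievable, and every factor below it is hard.

## 5 Conclusion

We strengthened the convergence guarantee of [1] to an oracle inequality that uses all modes and charges nothing for the leading components of the competitor. This required a different algorithm, with more iterations than components. Its budget is optimal for spatio-temporal tensors with $\kappa\ge10/3$, under the stated hypothesis. We do not claim optimality for smaller $\kappa$, and we have not studied rounding errors or empirical performance.

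## References

[1] M. T. Bahadori, Q. Yu, and Y. Liu. Fast multivariate spatio-temporal analysis via low rank tensor learning. *NIPS*, 2014.

[2] S. Shalev-Shwartz, A. Gonen, and O. Shamir. Large-scale convex minimization with a low-rank constraint. *ICML*, 2011.

[3] R. Tomioka, K. Hayashi, and H. Kashima. Estimation of low-rank tensors via convex optimization. arXiv:1010.0789.

[4] X. Guo, Q. Yao, and J. T. Kwok. Efficient sparse low-rank tensor completion using the Frank–Wolfe algorithm. *AAAI*, 2017.

[5] K. Axiotis and M. Sviridenko. Local search algorithms for rank-constrained convex optimization. arXiv:2101.06262.

[6] K. Axiotis and M. Sviridenko. Iterative hard thresholding with adaptive regularization: sparser solutions without sacrificing runtime. arXiv:2204.08274.

[7] P. Jain, N. Rao, and I. Dhillon. Structured sparse regression via greedy hard-thresholding. arXiv:1602.06042.

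[8] T. Tao. A symmetric formulation of the Croot–Lev–Pach–Ellenberg–Gijswijt capset bound. Blog post, 2016.

[9] H. Derksen. The G-stable rank for tensors. arXiv:2002.08435.

[10] M. L. Doğan, K. Sakabe, and M. Walter. Convex optimization on moment polytopes: Hadamard mirror descent and efficient algorithms for quantum functionals and other tensor parameters. arXiv:2609.06633.

[11] P. Bürgisser, A. Garg, R. Oliveira, M. Walter, and A. Wigderson. Alternating minimization, scaling algorithms, and the null-cone problem from invariant theory. arXiv:1711.08039.

[12] A. Argyriou, T. Evgeniou, and M. Pontil. Convex multi-task feature learning. *Machine Learning*, 2008.

[13] M. Fazel, H. Hindi, and S. Boyd. Log-det heuristic for matrix rank minimization with applications to Hankel and Euclidean distance matrices. *ACC*, 2003.

[14] A. Ageev and M. Sviridenko. Pipage rounding: a new method of constructing algorithms with proven performance guarantee. *J. Comb. Optim.*, 2004.

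[15] H. Lin, V. Mirrokni, and D. P. Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588.

[16] M. Hardt and A. Moitra. Algorithms and hardness for robust subspace recovery. *COLT*, 2013.

[17] P. Raghavendra and D. Steurer. Graph expansion and the unique games conjecture. *STOC*, 2010.

[18] D. I. Cartwright and M. J. Field. A refinement of the arithmetic mean–geometric mean inequality. *Proc. AMS*, 1978.

## A Proof of Lemma 1

Put $\mathcal T=\mathcal W+\mathcal Z=(I+K)\mathcal Z$. By (3), every $\widehat{\mathcal W}$ satisfies

$$\mathcal L(\widehat{\mathcal W})\le\mathcal L(\mathcal W)-\|\mathcal Z\|^2+\|\mathcal T-\widehat{\mathcal W}\|^2.\tag{8}$$

Write $\mathcal T$ in orthonormal eigenbases of the $S_n$, and let $c_{n,i}\in[0,1)$ be the eigenvalues of $C_n$. Define

$$f(c)=\sum_{i_1,\dots,i_N}\mathcal T_{i_1,\dots,i_N}^2\prod_n(1-c_{n,i_n}).$$

Bernoulli's inequality gives $I+K\preceq S^{\Lambda/2}$, and both sides are functions of $S$. Hence $f(c)=\langle\mathcal Z,(I+K)^2S^{-\Lambda}\mathcal Z\rangle\le\|\mathcal Z\|^2$.

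We round $c$ as in [14]. Take two fractional coordinates, add $x$ to one and subtract $x$ from the other. Then $f$ is a quadratic in $x$ whose $x^2$ coefficient is nonpositive. So at one endpoint of the feasible interval $f$ is no larger, and one more coordinate is integral. Repeat until at most one coordinate is fractional, and raise that one to $1$. The resulting $\hat c$ has at most $\lceil R\rceil$ ones, and $f(\hat c)\le f(c)$.

Let $\widehat{\mathcal W}$ keep the entries of $\mathcal T$ that have $\hat c_{n,i_n}=1$ for some $n$. Assigning each such entry to one selected index writes $\widehat{\mathcal W}$ as a sum of at most $\lceil R\rceil$ components. Since $\|\mathcal T-\widehat{\mathcal W}\|^2=f(\hat c)$, (8) finishes the proof. ∎

## B Proof of Lemma 2

Put $\tau=\|\mathcal D\|_{\rm mix}$ and $J=\Lambda(I-S^{-1})$. Then $2S^{-1/2}\mathcal W=J\mathcal G$ and $F=\mathcal L(\mathcal W)+\frac12[J]$.

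We first prove a more general inequality. If $A_n\succeq0$, $A=\sum_nA_n$ and $E=J-A\succeq0$, then

$$\mathcal L(\mathcal W)-\mathcal L(\mathcal U+\mathcal D)\le\theta\Big(\Lambda r+\frac1{8\Lambda}\sum_n\operatorname{tr}A_n^2\Big)+2\tau\sqrt\theta-[A]-\frac34[E].\tag{9}$$

**Step 1: splitting the gradient.** The tensor $S^{-1/2}\mathcal U$ has slice rank at most $r$. Let $Q_n$ be the orthogonal projector onto the span of the mode-$n$ vectors of its mode-$n$ components. The ranks $r_n$ of these projectors sum to at most $r$. With $P_n=I-Q_n$ and $P=\prod_nP_n$, we have $PS^{-1/2}\mathcal U=0$.

Put $\mathcal G_0=P\mathcal G$, $\mathcal G_1=\mathcal G-\mathcal G_0$ and $\Delta=\mathcal U+\mathcal D-\mathcal W$. By (3) and $\Lambda\ge\kappa$,

$$\mathcal L(\mathcal W)-\mathcal L(\mathcal U+\mathcal D)\le2\langle S^{-1/2}\mathcal G_0,\Delta\rangle+2\langle S^{-1/2}\mathcal G_1,\Delta\rangle-\|\Delta\|^2/\Lambda.$$

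The tensor $S^{-1/2}\mathcal G_0$ is orthogonal to $\mathcal U$. It arises from $\mathcal G$ by a contraction in each mode, so its unfoldings have spectral norm at most $\sqrt\theta$. The first term is therefore at most $2\tau\sqrt\theta-\langle\mathcal G_0,J\mathcal G\rangle$. The other two sum to at most $\Lambda\|S^{-1/2}\mathcal G_1\|^2=\Lambda\|\mathcal G_1\|^2-\langle\mathcal G_1,J\mathcal G_1\rangle$. Thus

$$\mathcal L(\mathcal W)-\mathcal L(\mathcal U+\mathcal D)\le\Lambda\|\mathcal G_1\|^2+\langle\mathcal G_1,J\mathcal G_0\rangle-[J]+2\tau\sqrt\theta.\tag{10}$$

**Step 2: the cross term.** Since $E\succeq0$, we have $\langle\mathcal G_1,E\mathcal G_0\rangle\le\frac14[E]$. To treat $A$, define

$$O_n=Q_nA_nP_n,\qquad\Pi^{(n)}=Q_n\Big(I-\prod_{l\ne n}P_l\Big).$$

Each $\Pi^{(n)}$ is an orthogonal projector, and

$$(I-P)A_nP=O_n\prod_{l\ne n}P_l=O_n-\Pi^{(n)}O_n,\qquad I-P\preceq\sum_nQ_n-\frac12\sum_n\Pi^{(n)}.$$

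To check the inequality, take a joint eigenvector on which exactly $j$ of the $Q_n$ equal $1$. The two sides agree if $j\le1$, and they equal $1$ and $j/2$ if $j\ge2$. Consequently,

$$\begin{aligned}
\Lambda\|\mathcal G_1\|^2+\langle\mathcal G_1,A\mathcal G_0\rangle
&\le\sum_n\Big(\Lambda\|Q_n\mathcal G\|^2+\langle Q_n\mathcal G,O_n\mathcal G\rangle-\langle\Pi^{(n)}\mathcal G,O_n\mathcal G\rangle-\tfrac\Lambda2\|\Pi^{(n)}\mathcal G\|^2\Big)\\
&\le\sum_n\Big(\Lambda\|Q_n\mathcal G\|^2+\langle Q_n\mathcal G,O_n\mathcal G\rangle+\tfrac1{2\Lambda}\|O_n\mathcal G\|^2\Big)\\
&=\sum_n\Big(\Lambda\big\|(Q_n+\tfrac1{2\Lambda}O_n)\mathcal G\big\|^2+\tfrac1{4\Lambda}\|O_n\mathcal G\|^2\Big)\\
&\le\theta\sum_n\Big(\Lambda r_n+\tfrac1{2\Lambda}\|O_n\|^2\Big).
\end{aligned}$$

The last line uses $\operatorname{tr}(Q_nO_n)=0$ and the bound $\|X_n\mathcal G\|^2\le\theta\|X_n\|^2$, valid for every mode matrix $X_n$.

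The trace of a product of two positive semidefinite matrices is nonnegative, so

$$0\le\operatorname{tr}\big(A_n(P_n-Q_n)A_n(P_n-Q_n)\big)=\operatorname{tr}A_n^2-4\|O_n\|^2.$$

Substituting these estimates in (10) proves (9).

**Step 3: a scalar inequality.** For real $p>N$ and $X_n=I-S_n^{-p}$, we claim that

$$p(I-S^{-1})-\sum_nX_n\succeq\frac{p-N}{2p}\sum_nX_n^2.\tag{11}$$

This is a refined arithmetic–geometric mean inequality of the type in [18]. All the operators commute, so it suffices to treat scalars $s_n\ge1$. Put $x_n=1-s_n^{-p}$ and $y=\prod_ns_n^{-1}$. For $a\in(0,1]$,

$$a-y-y\ln(a/y)\ge\tfrac12(a-y)^2.$$

Indeed, as a function of $y\in(0,1]$, the left side and its derivative vanish at $a$, and its second derivative is $1/y\ge1$.

Sum this inequality over $a=1-x_n$, each with weight $1$, and $a=1$ with weight $p-N$. The logarithms cancel. With $z=1-y$ we get

$$pz-\sum_nx_n\ge\frac12\sum_n\Big((z-x_n)^2+\frac{p-N}Nz^2\Big)\ge\frac{p-N}{2p}\sum_nx_n^2,$$

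where the last step minimizes each summand over $z$. This proves (11).

**Step 4: conclusion.** Take $p=\Lambda$ and $A_n=C_n$. Since $\Lambda-N\ge\frac13$, (11) gives $\frac34E\succeq\frac1{8\Lambda}\sum_nC_n^2$. So $[A]+\frac34[E]$ is at least $q$. It is also at least $\frac12[J]=F-\mathcal L(\mathcal W)$. The lemma now follows from (9) and

$$2\tau\sqrt\theta\le(h-\Lambda r)\theta+\frac{\tau^2}{h-\Lambda r}.\qquad∎$$

## C Proof of Lemma 3

For $c\in\{1,\Lambda\}$ put $\mathcal T_c=\mathcal W+c\mathcal Z=(cI+K)\mathcal Z$. By (3), the quadratic

$$\mathcal W'\mapsto\mathcal L(\mathcal W)-c\|\mathcal Z\|^2+\|\mathcal W'-\mathcal T_c\|^2/c$$

lies above $\mathcal L$ for $c=1$ and below it for $c=\Lambda$. For $K'\succeq0$,

$$\min_{\mathcal X}\ \|K'^{1/2}\mathcal X-\mathcal T_c\|^2/c+\|\mathcal X\|^2=\langle\mathcal T_c,(cI+K')^{-1}\mathcal T_c\rangle=:\phi_c(K').$$

Also $F=\mathcal L(\mathcal W)-c\|\mathcal Z\|^2+\phi_c(K)$. Therefore any two states satisfy

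$$\phi_\Lambda(K')-\phi_\Lambda(K)\le F'-F\le\phi_1(K')-\phi_1(K).\tag{12}$$

**(a)** We have $e^{\nu B_n}\succeq I+\nu B_n\succeq S_n^{-1}$, so $S_n'\succeq I$. Taking determinants gives the formula for $\Psi'$.

Since $S'=S^{1/2}e^{\nu B}S^{1/2}$ and $I+K=S+(1-\nu)K$,

$$I+K'\succeq S^{1/2}(I+B)S^{1/2}+(1-\nu)K,\qquad\mathcal T_1=S^{1/2}\mathcal G+(1-\nu)K\mathcal Z.$$

Write $\phi_1(K')=\max_{\mathcal X}\,2\langle\mathcal X,\mathcal T_1\rangle-\langle\mathcal X,(I+K')\mathcal X\rangle$ and maximize the two parts separately. This gives

$$\phi_1(K')\le[(I+B)^{-1}]+(1-\nu)\langle\mathcal Z,K\mathcal Z\rangle=\phi_1(K)+[(I+B)^{-1}-I].$$

As $\|B\|_2\le\omega\le\frac12$, we have $(I+B)^{-1}-I\preceq-B+2B^2$. Moreover $\|B\mathcal G\|\le\omega\sqrt\theta$. The bound on $F'$ follows from (12).

Finally, let $S_n''$ result from the move that uses only the positive part of each $B_n$. Then $S_n''\succeq S_n'$, $S_n''\succeq S_n$ and $\Psi''\le\Psi+\omega$. So the ordered eigenvalues of $H_n''$ dominate those of $H_n'$ and of $H_n$. The eigenvalues of $C_n$ are obtained from those of $H_n$ by the map $x\mapsto1-e^{-2x}$, which is increasing and 2-Lipschitz on $[0,\infty)$. Hence $R'\le R''\le R+2\omega$.

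**(b)** Define $\nu B_n=\ln(S_n^{-1/2}S_n'S_n^{-1/2})$. The argument of the logarithm dominates $S_n^{-1}$. The functions $\ln x$ and $x^t$, $0\le t\le1$, are operator monotone. Hence $B_n+H_n\succeq0$, and

$$S(t):=S^{1/2}e^{t\nu B}S^{1/2}\succeq S^{1-t}\succeq I\qquad(0\le t\le1).$$

Put $\mathcal X=(I+S)\mathcal Z=\nu\mathcal T_\Lambda$. Along this path, $\phi_\Lambda$ equals

$$f(t)=\nu^{-1}\langle\mathcal X,(I+S(t))^{-1}\mathcal X\rangle.$$

Let $\Gamma=e^{t\nu B/2}S^{1/2}$, so that $S(t)=\Gamma^\top\Gamma$, and let $\mathcal X_t=\Gamma(I+S(t))^{-1}\mathcal X$. Differentiation gives

$$f'(t)=-\langle\mathcal X_t,B\mathcal X_t\rangle,\qquad f''(t)=\nu\big\langle B\mathcal X_t,\big(2\Gamma(I+\Gamma^\top\Gamma)^{-1}\Gamma^\top-I\big)B\mathcal X_t\big\rangle.$$

All singular values of $\Gamma$ are at least $1$, so $f''\ge0$. As $\mathcal X_0=\mathcal G$, (12) yields $F'-F\ge f'(0)=-[B]$.

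The matrices $B_n+H_n$ are positive semidefinite with total trace $\Psi'$. Therefore $[B]\le\theta\Psi'-\sum_n[H_n]=\theta(\Psi'-\Psi+g)$. ∎

We record one sufficient condition for the first hypothesis of (a). Bernoulli's inequality gives $C_n\preceq\Lambda(I-S_n^{-1})$, and $C_n^+\preceq2C_n$. Hence

$$B_n\succeq-\tfrac14C_n^+\quad\Longrightarrow\quad\nu B_n\succeq S_n^{-1}-I.\tag{13}$$

This also holds with the definitions of the fast variant.

## D Proofs of Theorem 4 and Corollary 5

*Proof of Theorem 4.* Fix $r,\mathcal U,\mathcal D$. Put $h=(1-\delta)k$ and take $\mathcal L_*$ from Lemma 2. We must show $\mathcal L(\widehat{\mathcal W})\le\mathcal L_*+\varepsilon\mathcal L(0)$.

**One iteration.** Each eigenvalue $x$ of $\nu H_n$ lies in $[0,\Psi]$, so $\gamma x\le x/(1+x)\le1-e^{-x}$. Thus $\nu B_n\succeq-\gamma\nu H_n\succeq S_n^{-1}-I$. Moreover,

$$\omega\le2\gamma(\Psi+1)\le\xi/8,\qquad2\omega^2\le\gamma\xi/2,\qquad[B]=\gamma\theta(\psi-\Psi+g)\ge\gamma\xi\theta.$$

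Lemma 3(a) applies and gives

$$F'\le F-\gamma\xi\theta/2,\qquad R'\le R+\xi/4.\tag{14}$$

The size $\Psi$ grows by $\gamma\xi$ if $g\le\xi$ and is otherwise unchanged.

It follows that $R\le k$ and $\Psi\le\sigma$ throughout. In particular, the output has at most $k$ components. With $\bar\sigma=4k\ln(1/\varepsilon)$, each iteration increases $\sigma$ by at least $\xi^2/(16(\bar\sigma+1)^2)$. This proves the iteration bound. Note also that $R^+\le\frac{17}{16}R$.

**Stopping with $\sigma\ge\bar\sigma$.** At every iterate, Lemma 2 gives $F-\mathcal L_*\le2k\theta$. By (14),

$$F'-\mathcal L_*\le\Big(1-\frac{\gamma\xi}{4k}\Big)(F-\mathcal L_*).$$

Initially $F=\mathcal L(0)$, and $\mathcal L_*\ge0$. So at the end $F\le\mathcal L_*+\varepsilon\mathcal L(0)$. Lemma 1 gives $\mathcal L(\widehat{\mathcal W})\le\mathcal L(\mathcal W)\le F$.

**Stopping with $R\ge(1-\delta/4)k$.** Let the superscript $\circ$ denote the last state from which a move was made with $g\le\xi$. It exists because the initial gap is zero. The final state satisfies $F\le F^\circ$ and $\Psi\le\Psi^\circ+\xi$.

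For the analysis only, apply to the final state the move

$$B_n=\eta\big((1-\delta/4)\Theta_n-C_n^+/R^+\big),\qquad\eta=\delta/32.$$

Here $\omega\le2\eta$ and $R^+\ge\frac34$, so Lemma 3(a) applies by (13). The new size is

$$\Psi'=\Psi-\eta\delta/4=\Psi-2\xi\le\Psi^\circ-g^\circ.$$

Lemma 3(b), applied at the state $\circ$, now gives $F'\ge F^\circ\ge F$. Lemma 3(a) then forces $[B]\le8\eta^2\theta=\eta\delta\theta/4$, that is,

$$q\ge(1-\delta/2)\,\theta R^+.$$

By Lemmas 1 and 2,

$$\mathcal L(\widehat{\mathcal W})-\mathcal L_*\le\theta\Big(h-R+\frac\delta2R^+\Big)\le\theta\delta k\Big(-\frac34+\frac{17}{32}\Big)<0.\qquad∎$$

*Proof of Corollary 5.* The feasible set defining $\mathcal W^*$ is closed under scaling. Hence

$$\mathcal L(s\mathcal W^*)-\mathcal L(\mathcal W^*)=(1-s)^2\sum_m\|\mathcal W^*_{:,:,m}\mathcal Y_{:,:,m}\|^2\le(1-s)^2\beta\|\mathcal W^*\|_{\rm mix}^2.$$

Apply (5) with $r=0$, $\mathcal D=s\mathcal W^*$ and $s=h/(h+1)$. Since $(1-s)^2+s^2/h=1/(h+1)$, this gives (6). For the last assertion take $\mathcal U=\mathcal W^*$ and $\mathcal D=0$. The slice rank is at most the smallest of the three mode ranks. ∎

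## E Proof of Theorem 6

Keep $h$ and $\mathcal L_*$ as in Appendix D, with the new $\Lambda$. Lemma 3 and (9) used only $\Lambda\ge\max\{\kappa,2\}$, so they remain valid.

Apply (11) with $p=\Lambda/2\ge N+1$, and take $A_n=2C_n$. Then $E\succeq\frac2\Lambda\sum_nC_n^2$. Add $F-\mathcal L(\mathcal W)=\frac12[A]+\frac12[E]$ to (9), and use $\frac12[A]+\frac14[E]\ge q$. Bounding $2\tau\sqrt\theta$ as before gives

$$F-\mathcal L_*\le\theta(h+R^+-R)-q.\tag{15}$$

In Appendix A we now have $f(c)=\langle\mathcal T,S^{-\Lambda/2}\mathcal T\rangle\le\langle\mathcal Z,(I+K)\mathcal Z\rangle$. So rounding yields at most $\lceil R\rceil$ components with $\mathcal L(\widehat{\mathcal W})\le F$.

The move (7) satisfies the hypothesis of (13). It has $\omega\le2\eta$ because $\varphi+R^+\le2(k+R)$. The last term of $\varphi$ therefore covers the error $2\omega^2\theta\le\eta\delta\theta/4$. Lemma 3(a) and (15) give

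$$F'-\mathcal L_*\le\Big(1-\frac\eta{k+R}\Big)(F-\mathcal L_*),\qquad\Psi'-\Psi=\eta\Big(\frac{h-R}{k+R}+\frac\delta4\Big).$$

The change in $\Psi$ is at most $\eta$ when $R\le k$, and at most $-\eta\delta/4$ when $R>k$. There are at most $t$ moves of the first kind. Since $\Psi\ge0$, there are at most $4t/\delta$ of the second kind. So the variant stops within $t(1+4/\delta)$ iterations.

The positive part of $F-\mathcal L_*$ never increases. Each of the $t$ moves of the first kind multiplies it by at most $1-\eta/(2k)$. This proves (5).

When $r=0$ we have $\mathcal G_1=0$ in Appendix B, so (9) needs only convexity. Lemma 3(b) was not used here. Hence (6) holds without strong convexity. ∎

## F Proof of Proposition 7

We adapt the familiar bad example for greedy set cover. Let $w_j^2=(1-1/r)^j$ and $a^2=(1-1/r)^k/10$. Take identity designs and

$$\mathcal U=\sum_{j=1}^{k+r}\sum_{i=1}^rw_j\,e_j\otimes e_i\otimes e_{(j,i)},\qquad\mathcal V=\mathcal U+a\sum_{j=1}^{k+r}w_j\,e_j\otimes e_{r+j}\otimes e_{(j,0)}.$$

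Then $\mathcal U$ has mode-2 rank $r$, and $\mathcal L(\mathcal U)\le a^2\mathcal L(0)$.

Suppose the residual consists of the terms with $j>s$. Any two nonzero entries differ in at least two indices, so each unfolding has orthogonal rows. The largest squared row norm in mode 1 is $(r+a^2)w_{s+1}^2$, attained only at $j=s+1$. In the other modes, all squared row norms are at most $\sum_{j>s}w_j^2<rw_{s+1}^2$. The unique greedy step therefore removes the terms with $j=s+1$.

The projection step of [1] stays within the row space of the iterate's first unfolding. That space is orthogonal to the rows of the residual, so the step changes nothing. By induction,

$$\frac{\mathcal L(\mathcal W_k)}{\mathcal L(0)}\ge(1-1/r)^k\big(1-(1-1/r)^r\big)\ge0.6\,(1-1/r)^k.$$

Subtracting $a^2$ gives the stated bound. Finally, $\mathcal W_k$ contains a diagonal subtensor with $k$ nonzero entries, and such a tensor has slice rank $k$ [8]. ∎

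## G Proof of Theorem 8

Hardt and Moitra [16] used small-set expansion to show that subspaces containing many given vectors are hard to find. We follow that idea, with designs that reward a subspace for nearly containing a vector.

**Construction.** Lowering $\kappa$ slightly while keeping it above $c$, assume that $\sqrt\kappa$ is rational. Take a loopless $d$-regular graph on $n$ vertices, with $\alpha n\ge2$. Let $\ell$ be a large perfect square.

An index $m$ consists of a vertex $v_0$, a sequence $v_1,\dots,v_\ell$ of its neighbors, and signs $s_1,\dots,s_\ell$. So $M=n(2d)^\ell$. Define unit vectors $t_m\in\mathbb R^{n\ell}$ and the data by

$$t_m=\frac1{\sqrt\ell}\sum_is_ie_{(v_i,i)},\qquad\mathcal Y_{:,:,m}=\sqrt\kappa\,I-(\sqrt\kappa-1)t_mt_m^\top,\qquad\mathcal V_{:,:,m}=e_mt_m^\top.$$

Then (3) holds with $\beta=\kappa$, and $\mathcal L(0)=M$. Put $r=\alpha n\ell$, and call $1-\mathcal L(\mathcal W)/M$ the *gain* of $\mathcal W$.

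**Yes case.** Let $A$ be the set of small expansion. Set $\mathcal U_{:,:,m}=e_mt_m^\top$ if $v_1,\dots,v_\ell\in A$, and zero otherwise. This tensor has mode-2 rank at most $r$. By a union bound, its gain is at least $\alpha(1-\ell\chi)$.

**No case.** Let $\mathcal W$ have slice rank at most $cr$. Choose orthogonal projectors $Q_1,Q_2,Q_3$ of total rank at most $cr$ such that $\mathcal W$ lies in the range of $\Pi=I-\prod_j(I-Q_j)$.

Let $\mathcal W^\circ$ minimize $\mathcal L$ over the tensors fixed by $Q_2$, and put $p_m=\|Q_2t_m\|^2$. Its slices have the form $e_mw^\top$, where $w$ maximizes $2w^\top t_m-\kappa\|w\|^2+(\kappa-1)(w^\top t_m)^2$ over the range of $Q_2$. The maximizer is parallel to $Q_2t_m$, and the maximum is

$$\frac{p_m}{\kappa-(\kappa-1)p_m}\le\frac{p_m}\kappa+p_m^2.$$

Let $\mathcal Z=-\frac12\nabla\mathcal L(\mathcal W^\circ)$, so that $Q_2\mathcal Z=0$. Slice $m$ of $\mathcal Z$ is supported on row $m$ and has squared norm at most $\kappa$. Its first and third unfoldings therefore have squared spectral norm at most $\kappa$. Since $\mathcal W-\mathcal W^\circ$ lies in the range of $\Pi\preceq\sum_jQ_j$, (3) gives

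$$\mathcal L(\mathcal W)\ge\mathcal L(\mathcal W^\circ)-\|\Pi\mathcal Z\|^2\ge\mathcal L(\mathcal W^\circ)-\kappa cr.$$

With expectations over uniform $m$, the gain of $\mathcal W$ is thus at most

$$\mathbb Ep_m/\kappa+\mathbb Ep_m^2+\kappa^2\alpha\ell2^{-\ell}.\tag{16}$$

Let $f_i(v)\in[0,1]$ be the diagonal entry of $Q_2$ at $(v,i)$, and let $f=\frac1\ell\sum_if_i$. Then $\mathbb Ep_m=\mathbb Ef\le c\alpha$. Write $G$ for the random walk matrix, and normalize inner products of functions on vertices by $1/n$.

Random signs satisfy $\mathbb E\|\sum_is_ix_i\|^4\le3(\sum_i\|x_i\|^2)^2$, as one sees by expanding. Given $v_0$, the $v_i$ are independent. Splitting a second moment into conditional variance and squared conditional mean gives

$$\mathbb Ep_m^2\le3\,\mathbb E\Big(\frac1\ell\sum_if_i(v_i)\Big)^2\le\frac{3\kappa\alpha}\ell+3\langle Gf,Gf\rangle.\tag{17}$$

To bound the last term, put $b=\alpha n$. Sets $A$ of size at most $b$ satisfy $\langle\mathbf 1_A,G\mathbf 1_A\rangle\le\chi\alpha$. Averaging over the $b$-element subsets of a larger set shows that every $A$ satisfies

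$$\langle\mathbf 1_A,G\mathbf 1_A\rangle\le\chi\alpha\Big(1+\frac{|A|(|A|-1)}{b(b-1)}\Big).$$

The function $y=(f+Gf)/(2\kappa)$ takes values in $[0,1]$ and has mean at most $\alpha$. Include each vertex $v$ in $A$ independently with probability $y(v)$. Then $\mathbb E|A|(|A|-1)\le b^2$, so $\langle y,Gy\rangle\le3\chi\alpha$. Expanding $\langle y,Gy\rangle$ and keeping only the two cross terms gives $\langle Gf,Gf\rangle\le6\kappa^2\chi\alpha$.

By (16) and (17), the gain of $\mathcal W$ is at most

$$\alpha\Big(\frac c\kappa+\frac{3\kappa}\ell+18\kappa^2\chi+\kappa^2\ell2^{-\ell}\Big).$$

**Conclusion.** Choose $\ell$ large and then $\chi$ small. The bounds on the gain in the two cases then differ by at least $\alpha(1-c/\kappa)/2$. The instance is rational and has polynomial size. An algorithm as in the theorem, with $\varepsilon=\alpha(1-c/\kappa)/4$, would distinguish the two cases by the loss of its output. ∎
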